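# Estimating penalized divergence functionals with complex weights: a threshold at λ ≍ (log n)/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel estimators of $f$-divergences maximize a variational objective with a Hilbert-norm penalty of size $\lambda$. The empirical maximum can miss its population value $D_\lambda$ by order $1/(n\lambda)$, so its worst-case error is parametric only when $\lambda\gtrsim n^{-1/2}$. We remove this bias by giving the observations random complex weights. Assume that the conjugate loss is analytic with positive second derivative, that the population maximizer is bounded, and that the likelihood ratio is bounded or a weaker covariance condition holds. Then, for every bounded kernel and $C(\log n)/n\le\lambda\le1$, a polynomial-time estimator of $D_\lambda$ has bias $O(1/n)$ and error $O(n^{-1/2})$. No entropy or eigenvalue condition is needed. For the Kullback–Leibler divergence and a worst-case kernel the threshold is sharp: when $\lambda=o((\log n)/n)$, no estimator has any polynomial rate.

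## 1 Introduction

An $f$-divergence between distributions $P$ and $Q$ is the value of a concave maximization problem over functions. Nguyen, Wainwright and Jordan [1] turned this fact into an estimator by restricting the problem to a reproducing kernel Hilbert space (RKHS), adding a penalty $\frac\lambda2\|f\|^2$, and substituting empirical measures. The population value $D_\lambda$ of their program has since become a discrepancy in its own right. It is called KALE in the Kullback–Leibler (KL) case [3, 4] and an MMD-regularized divergence in general [5].

A smaller penalty brings $D_\lambda$ closer to the true divergence. How small can it be? The theory in [1] ties $\lambda$ to an entropy exponent and does not cover the version that models the log ratio. The experiments there use $\lambda\sim1/n$, a choice that the theory does not support.

We answer this question when the population maximizer is bounded and the loss is analytic and strictly convex on its range.

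- If the kernel covariance of $P$ is dominated by that of $Q$, as it is for a bounded ratio, then $D_\lambda$ can be estimated at rate $n^{-1/2}$ down to $\lambda=C(\log n)/n$. This holds for every bounded kernel on every space.
- For KL and a worst-case kernel, no polynomial rate is possible when $\lambda=o((\log n)/n)$.
- For KL and the same kernel, dropping the domination condition moves the threshold back to $n^{-1/2+o(1)}$.

Thus $O(\lambda^{-1}\log(2/\lambda)+\varepsilon^{-2})$ samples give accuracy $\varepsilon$, whereas the empirical maximum can need order $1/(\lambda\varepsilon)$. When the ratio is bounded above and below, the same estimator also recovers the unpenalized divergence, with error $n^{-1/2}$ plus the kernel approximation error.

**Related work.** Penalized divergences are used to train generative models [3], define gradient flows [4, 5] and construct tests [6]. Rates for unpenalized divergences are given in [2, 6, 7, 8]. In [2, 8] the parametric rate is obtained for a ratio of smoothness above $d/2$ in dimension $d$. We know of no earlier root-$n$ estimator of $D_\lambda$ for $\lambda\ll n^{-1/2}$ with a non-quadratic loss and an unrestricted kernel spectrum.

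The closest bias-correction result is that of Lin et al. [9]. For $d$-dimensional Z-estimators they show that the jackknife improves the requirement $n\gg d^2$ to about $n\gg d^{3/2}$. Here $1/\lambda$ plays the role of $d$, and the requirement is linear up to a necessary logarithm. Other routes to high-order correction use influence functions [10], polynomials in a covariance matrix [11], or the iterated bootstrap [12].

The idea of cancelling unwanted moments by complex randomization comes from the estimation of functions of a normal mean [13] and from streaming algorithms [14]. Our task is to make it work through an implicitly defined, infinite-dimensional maximizer. The lower bounds use the moment-matching method of [15, 16].

Sec. 2 sets up the problem, and Sec. 3 states the results. Sec. 4 gives the algorithm. Secs. 5 and 6 prove the upper and lower bounds.

## 2 Background

Let $K$ be a measurable kernel with $K(x,x)\le1$, separable RKHS $\mathcal H$, and feature map $\Phi(x)=K(x,\cdot)$. We observe independent samples $X_1,\dots,X_n\sim Q$ and $Y_1,\dots,Y_n\sim P$.

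**Variational representation.** Let $\ell:\mathbb R\to(-\infty,\infty]$ be the convex conjugate of the generator of the divergence. The divergence $D$ is the supremum of $\int f\,dP-\int\ell(f)\,dQ$ over bounded measurable $f$. Its penalized version is

$$D_\lambda=\sup_{f\in\mathcal H}\Big\{\int f\,dP-\int\ell(f)\,dQ-\frac\lambda2\|f\|^2\Big\}.\tag{1}$$

The program M2 of [1] has $\ell(u)=e^u-1$. Their program M1 has $\ell(u)=-1-\log(-u)$, with $P$ and $Q$ exchanged.

Throughout, $J$ is a fixed compact interval. We assume that $\ell$ is real-analytic near $J$ and that $\ell''>0$ on $J$. Our first condition on the distributions is:

**(A1)** The supremum in (1) is attained at a function $f_\lambda$ that takes values in $J$, $(P+Q)$-almost everywhere.

Let $\hat D_{\rm emp}$ be the value of (1) at the empirical measures. The following bound is standard.

**Lemma 1.** *Under (A1), $\mathbb E|\hat D_{\rm emp}-D_\lambda|\le C(n^{-1/2}+(n\lambda)^{-1})$.*

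*Proof.* At $f_\lambda$ the empirical objective has mean $D_\lambda$ and variance $O(1/n)$. Its gradient $g$ there satisfies $\mathbb E\|g\|^2=O(1/n)$. By strong concavity, maximizing adds at most $\|g\|^2/(2\lambda)$. ∎

## 3 Complex-weighted M-estimation

Let $w=2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $\mathbb Ew=1$ and $\mathbb Ew^k=0$ for all $k\ge2$. Hence every $F$ holomorphic near the disc $|w|\le2$ satisfies

$$\mathbb EF(w)=F(0)+F'(0).\tag{2}$$

On average, an observation with weight $w$ therefore acts on a holomorphic statistic only through its first-order effect. Our estimator $\hat D$ gives each observation an independent weight of this kind and finds a critical point $\hat f$ of the weighted objective. It then averages the real part of the critical value over $M\ge1$ draws of the weights. Sec. 4 gives the exact definition.

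We use two further conditions.

**(A2)** For all $h\in\mathcal H$, $\ \int h^2dP\le\eta\,(\int h^2dQ+\lambda\|h\|^2)$.

**(A3)** $dP/dQ=\ell'(f_0)$ for a measurable function $f_0$ with values in $J$.

Condition (A2) holds if $dP/dQ\le\eta$, but it does not require absolute continuity. Condition (A3) implies (A2). For KL, (A3) is the assumption of [1] that the ratio is bounded above and below.

If $0\in J$ and clipping to $J$ does not increase the $\mathcal H$-norm, then (A3) also implies (A1) for every $\lambda$, because clipping cannot decrease the objective. Examples are the Laplace kernel on $\mathbb R$ and the kernel $(I+\Delta)^{-1}$ on any finite graph with Laplacian $\Delta$.

**Theorem 2.** *There are constants $C_0,C$, depending only on $(\ell,J,\eta)$, such that the following holds for $n\ge3$ and $C_0(\log n)/n\le\lambda\le1$.*

*(a) Under (A1) and (A2),*

$$\hat D=\frac1n\sum_{i=1}^n\big[f_\lambda(Y_i)-\ell(f_\lambda(X_i))\big]-\frac\lambda2\|f_\lambda\|^2+R,$$

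*where*

$$|\mathbb ER|\le\frac Cn,\qquad \mathbb E|R|\le\frac C{n\sqrt\lambda}+\frac C{\sqrt{nM}}.$$

*In particular, $|\mathbb E\hat D-D_\lambda|\le C/n$ and $\mathbb E|\hat D-D_\lambda|\le C/\sqrt n$. For each fixed $x$ and each draw of weights, with probability at least $1-Cn^{-4}$,*

$$|\hat f(x)-f_\lambda(x)|\le C\sqrt{\log n/(n\lambda)}.$$

*(b) Under (A3) alone, let $\mathcal E(\lambda)=\inf_{f\in\mathcal H}\{\|f-f_0\|^2_{L_2(Q)}+\lambda\|f\|^2\}$. Then*

$$\mathbb E\Big|\hat D-\frac1n\sum_{i=1}^n\big[f_0(Y_i)-\ell(f_0(X_i))\big]\Big|\le C\Big(\mathcal E(\lambda)+\frac1{n\sqrt\lambda}+\frac1{\sqrt{nM}}\Big).$$

*In particular, $\mathbb E|\hat D-D|\le C(\mathcal E(\lambda)+n^{-1/2})$.*

If $M\to\infty$, the remainder in (a) is $o(n^{-1/2})$. To first order, $\hat D$ then behaves as if $f_\lambda$ were known.

For large $n$, part (b) allows the single choice $\lambda=(\log n)^2/n$ for all kernels and all pairs satisfying (A3). Suppose that $f_0=\mathcal T^ru$, where $\mathcal T$ is the kernel integral operator on $L_2(Q)$, $u\in L_2(Q)$ and $0<r\le1/2$. Then $\mathcal E(\lambda)\le\|u\|^2_{L_2(Q)}\lambda^{2r}$. So $r>1/4$ gives the parametric rate for $D$, whatever the spectrum of $\mathcal T$.

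**Theorem 3.** *Let $\ell(u)=e^u-1$ and $J=[-1,1]$. There is a kernel on a countable set with the following properties. For each $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for all large $n$:*

*(a) If $0<\lambda\le c(\log n)/n$, every estimator of $D_\lambda$ has expected error at least $n^{-\varepsilon}$ at some pair satisfying (A1) and $1/2\le dP/dQ\le2$.*

*(b) If $1/n\le\lambda\le n^{-1/2-\varepsilon}$, every estimator of $D_\lambda$ has expected error at least $n^{-\varepsilon}/(n\lambda)$ at some pair satisfying (A1).*

*(c) If $1/n\le\lambda\le1/2$, there is a pair with $P=Q$, and hence $D_\lambda=0$, for which $\mathbb E\hat D_{\rm emp}\ge c/(n\lambda)$.*

Part (a) shows that the range of $\lambda$ in Theorem 2(a) is optimal up to a constant. Part (b) shows that, without (A2), Lemma 1 cannot be improved by a polynomial factor. Part (c) shows that the empirical maximum does not benefit from (A2).

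We do not determine the exact rate below the threshold, and we make no optimality claim for Theorem 2(b).

## 4 Algorithm: A preconditioned iteration

Choose $\delta,c_0\in(0,1]$ so that $\ell$ is holomorphic near $\Omega=\{u\in\mathbb C:\operatorname{dist}(u,J)\le3\delta\}$ and

$$\operatorname{Re}\ell''\ge c_0\ge(\operatorname{Im}\ell'')^2\quad\text{on }\Omega.$$

Let $\Pi$ be the nearest-point projection onto the convex set $\Omega$. We complexify $\mathcal H$ and extend $\langle\cdot,\cdot\rangle$ *bilinearly*, so that $\|f\|^2=\langle f,\bar f\rangle$.

Put $\Lambda=n\lambda$ and draw independent weights $w_1,\dots,w_{2n}$. Define

$$\begin{aligned}
\Gamma(f)&=\sum_{i=1}^n\big[w_{n+i}f(Y_i)-w_i\,\ell(\Pi f(X_i))\big]-\frac\Lambda2\langle f,f\rangle,\\
\Psi(f)&=\Lambda f+\sum_{i=1}^n\big[\psi_i(f(X_i))\Phi(X_i)-w_{n+i}\Phi(Y_i)\big],\\
\psi_i(u)&=w_i\,\ell'(\Pi u)+\kappa(u-\Pi u).
\end{aligned}$$

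When all $f(X_i)$ lie in the interior of $\Omega$, we have $\Psi=-\nabla\Gamma$. Let $\hat A=\Lambda I+\sum_i\Phi(X_i)\otimes\Phi(X_i)$. Starting from $f^{(0)}=0$, iterate

$$f^{(t+1)}=f^{(t)}-\gamma\hat A^{-1}\Psi(f^{(t)})\tag{3}$$

for $T=\lceil C_T\log n\rceil$ steps, and set $\hat f=f^{(T)}$. The constants $\kappa\ge1$, $\gamma$ and $C_T$ depend only on $(\ell,J)$ and are fixed in Sec. 5.

Let $\hat D_w$ be $\operatorname{Re}\Gamma(\hat f)/n$, truncated to $[-n,n]$. The estimator $\hat D$ is the average of $\hat D_w$ over $M$ independent draws of the weights. All iterates lie in the span of the $2n$ sample features, so the cost is $O(n^3+Mn^2\log n)$ arithmetic operations.

## 5 Proof of Theorem 2

The constants $c,C$ may change from line to line. They do not depend on $C_0$, which is chosen last. Since $C_0\log n\le\Lambda\le n$, a large $C_0$ also forces $n$ to be large. We use three standard inequalities.

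- **Freedman [17].** A real martingale starting at $0$, with increments bounded by $r$ and total conditional variance at most $v$, ever leaves $[-y,y]$ with probability at most $2\exp(-y^2/(2v+2ry/3))$.
- **Matrix Bernstein [18].** Let $N_j$ be independent centered $d\times d$ complex matrices of norm at most $r$. If $\sum\mathbb EN_jN_j^*$ and $\sum\mathbb EN_j^*N_j$ have norm at most $v$, then $\Pr(\|\sum N_j\|\ge y)\le2d\exp(-y^2/(2v+2ry/3))$.
- **Dual Sudakov [19].** For any seminorm $|\cdot|$, a Euclidean ball of radius $\rho$ contains a $y$-net of log-cardinality at most $C\rho^2(\mathbb E|g|)^2/y^2$, where $g$ is a standard Gaussian vector.

The main step is to show that a complex-weighted critical point stays uniformly close to its population counterpart.

**Lemma 4.** *Let $\mathcal V$ be a real Euclidean space of dimension at most $n^{12}$. Let $(\varphi_j,m_j)$, $j\le2n$, be independent of each other and of the weights, each uniform on a list of $n^{10}$ values. Here $\varphi_j\in\mathcal V$, and $m_j$ is holomorphic near $\{|u|\le2\delta\}$. Assume that $m_j(0)=0$, that $m_j''(0)$ is real, and that the first three derivatives of $m_j$ are bounded by $C$ on this disc. Let $S$ be real symmetric, and suppose that*

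$$\|\varphi_j\|\le\sigma,\qquad \mathbb E\,\varphi_j\otimes\varphi_j\preceq\frac CnI,\qquad H:=S+\sum_j\mathbb E\,m_j''(0)\varphi_j\otimes\varphi_j\succeq c_0I,$$

*where $1/n\le\sigma^2\le1/(C_0\log n)$. Let $|v|_\infty$ be the maximum of $|\langle\varphi,v\rangle|$ over all listed vectors $\varphi$ and one further fixed vector of norm at most $\sigma$. Set*

$$F(v)=\sum_jw_jm_j(\langle\varphi_j,v\rangle)+\tfrac12\langle v,Sv\rangle-\Big\langle v,\sum_j\mathbb E\,m_j'(0)\varphi_j\Big\rangle.$$

*If $C_0$ is large, there are random $v^\circ\in\mathcal V_{\mathbb C}$ and $V^\circ\in\mathbb C$ with*

$$|\mathbb EV^\circ|\le C,\qquad\mathbb E|V^\circ|^2\le Cn\sigma^2,$$

*such that, with probability at least $1-Cn^{-4}$,*

$$\nabla F(v^\circ)=0,\quad F(v^\circ)=V^\circ,\quad|v^\circ|_\infty\le C\sigma\sqrt{\log n},\quad\|v^\circ\|\le Cn,$$

*and $\|\sum_{j\le n}(\varphi_j\otimes\varphi_j-\mathbb E\varphi_j\otimes\varphi_j)\|\le1/2$.*

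*Proof.* Write $L_j(v)=m_j(\langle\varphi_j,v\rangle)$ and $R_j=\mathbb EL_j$. Let $F_k$ be $F$ with $w_jL_j$ replaced by $R_j$ for all $j>k$. Then $F_{2n}=F$, and $F_0$ has the critical point $v_0=0$ with value $V_0=0$. We follow this critical point as $k$ increases.

Let $\mathcal G_k$ be the event on which

$$\Big\|\sum_{j\le k}(\varphi_j\otimes\varphi_j-\mathbb E\varphi_j\otimes\varphi_j)\Big\|\le\frac12,\qquad\|\nabla^2F_k(0)-H\|\le\frac{c_0}8.$$

Both matrices are sums of independent centered terms with Bernstein parameters $r,v\le C\sigma^2$. Hence all the $\mathcal G_k$ hold with probability at least $1-n^{-4}$.

Fix a small constant $\tau\le\delta$. We freeze $(v_k,V_k)$ at the first $k$ for which $\mathcal G_k$ fails or $|v_k|_\infty>\tau$.

*One step.* Suppose that the process is not frozen at time $k-1$, and let $\mathbb E_k$ denote expectation given the past. The measure

$$\nu=\sum_{j<k}\delta_{\varphi_j}+\sum_{j\ge k}\operatorname{law}(\varphi_j)$$

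is determined by the past and satisfies $\int\varphi\otimes\varphi\,d\nu\preceq CI$. Consider

$$F_{s,t}=F_{k-1}+sL_k-tR_k,\qquad|s|<3,\quad|t|<\sqrt n.$$

For $|v|_\infty\le2\tau$ we have $\|\nabla L_k(v)\|\le C\sigma$, $\|\nabla R_k(v)\|\le C/\sqrt n$, and

$$\|\nabla^2F_{s,t}(v)-H\|\le c_0/8+C(\tau+\sigma^2+n^{-1/2})\le c_0/2.$$

A ball of any fixed radius about $v_{k-1}$ lies in $\{|v|_\infty\le2\tau\}$ once $C_0$ is large, because $|v|_\infty\le\sigma\|v\|$. If the radius is a large enough constant, $v\mapsto v-H^{-1}\nabla F_{s,t}(v)$ is a $\frac12$-contraction of that ball into itself. Its fixed point $v(s,t)$ is holomorphic in $(s,t)$ and satisfies

$$\|v(s,t)-v_{k-1}\|\le C(|s|\sigma+|t|/\sqrt n).\tag{4}$$

Set $V(s,t)=F_{s,t}(v(s,t))$, $v_k=v(w_k,1)$ and $V_k=V(w_k,1)$. Since $F_{w_k,1}=F_k$, this is a critical point of $F_k$. Also $\|v_k-v_{k-1}\|\le C\sigma$.

*Drift.* The point $v'=v(0,1)$ and the Hessian $H'=\nabla^2F_{0,1}(v')$ are determined by the past. Implicit differentiation gives

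$$\partial_sv(0,1)=-H'^{-1}\nabla L_k(v'),\qquad\partial_tv(0,1)=H'^{-1}\nabla R_k(v').$$

By (2), $\mathbb E_kv_k=v(0,1)-\partial_tv(0,1)$. Cauchy's estimate and (4) give $\|\partial_t^2v(0,t)\|\le C/n$ for $t\in[0,1]$. Taylor's formula now yields

$$\|\mathbb E_kv_k-v_{k-1}\|\le C/n.\tag{5}$$

*Directional variance.* Put $z=v_k-v'$ and $q=\sup_{\|e\|=1}\mathbb E_k|\langle e,z\rangle|^2$. For a unit vector $e$, let $e'=H'^{-1}e$, so that $\|e'\|\le C$. Expand the equation $\nabla F_{0,1}(v'+z)=-w_k\nabla L_k(v'+z)$ about $v'$. Since $H'$ is symmetric,

$$|\langle e,z\rangle|\le C|\langle e',\varphi_k\rangle|+C\int|\langle e',\varphi\rangle|\,|\langle\varphi,z\rangle|^2d\nu.$$

By Cauchy–Schwarz and $\|z\|\le C\sigma$, the square of the integral is at most

$$C\sigma^2\int|\langle e',\varphi\rangle|^2|\langle\varphi,z\rangle|^2d\nu.$$

For each $\varphi$ in the support of $\nu$ we have $\mathbb E_k|\langle\varphi,z\rangle|^2\le\sigma^2q$. Therefore $q\le C/n+C\sigma^4q$, and so $q\le C/n$.

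*No exit.* Fix $\varphi$ with $\|\varphi\|\le\sigma$. By (4), (5) and the bound on $q$, the increments of $\langle\varphi,v_k\rangle$ have size at most $C\sigma^2$, conditional second moment at most $C\sigma^2/n$, and conditional mean at most $C\sigma/n$ in modulus. Apply Freedman's inequality to the real and imaginary parts, and take a union bound over at most $n^{12}$ vectors. With probability at least $1-Cn^{-4}$,

$$\max_k|v_k|_\infty\le C\sigma\sqrt{\log n}\le\tau.$$

So with probability at least $1-Cn^{-4}$ the process never freezes. Take $v^\circ=v_{2n}$ and $V^\circ=V_{2n}$. Summing the increments gives $\|v^\circ\|\le Cn$.

*The value.* At a critical point, $\partial_sV=L_k(v(s,t))$ and $\partial_tV=-R_k(v(s,t))$. By (2) and (4),

$$\mathbb E_kV_k-V_{k-1}=\int_0^1\big[R_k(v')-R_k(v(0,t))\big]dt=O(1/n).$$

Integrating along the segment from $(0,0)$ to $(w_k,1)$ gives

$$|V_k-V_{k-1}|\le C\big(|\langle\varphi_k,v_{k-1}\rangle|+\sigma^2+(\|v_{k-1}\|+\sigma)/\sqrt n\big).$$

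Orthogonality of martingale increments and (5) give $\mathbb E\|v_k\|^2\le Cn\sigma^2$. Hence $\mathbb E|V_k-V_{k-1}|^2\le C\sigma^2$. Summing the drifts and the martingale variances proves both bounds on $V^\circ$. ∎

The weights can have negative real part, so the weighted problem is not convex. The next lemma lets the iteration (3) find the right critical point anyway. Write

$$\|h\|_{\hat A}^2=\Lambda\|h\|^2+\sum_i|h(X_i)|^2.$$

**Lemma 5.** *There are positive constants $\kappa,\theta,c_1,C$, depending only on $(\ell,J)$, with the following property. Fix $X_1,\dots,X_n$ and real numbers $a_1,\dots,a_n$. Call $i$ good if $\operatorname{dist}(a_i,J)\le\delta$, and let $n_b$ count the other indices. If $\Lambda\ge C\log n$, then with probability at least $1-n^{-4}$ over the weights,*

$$\operatorname{Re}\langle\Psi(f+h)-\Psi(f),\bar h\rangle\ge c_1\|h\|_{\hat A}^2-Cn_b$$

*simultaneously for all $h$ and all $f$ with $\max_i|f(X_i)-a_i|\le\theta$.*

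*Proof.* Let $\psi(u)=\ell'(\Pi u)+\kappa(u-\Pi u)$, so that $\psi_i=\psi+(w_i-1)\,\ell'\circ\Pi$.

*The unweighted part.* Given $u_0,u\in\mathbb C$, put $y=\Pi(u_0+u)-\Pi u_0$ and $z=u-y$. Projection onto a convex set gives $\operatorname{Re}(y\bar z)\ge0$. Moreover $\psi(u_0+u)-\psi(u_0)=\mu y+\kappa z$, where $\operatorname{Re}\mu\ge c_0\ge(\operatorname{Im}\mu)^2$. Consequently,

$$\begin{aligned}\operatorname{Re}\big[(\psi(u_0+u)-\psi(u_0))\bar u\big]&\ge\tfrac12(c_0|y|^2+\kappa|z|^2)\\&\ge\frac{c_0}8|u|^2+\frac\kappa{16}|u|^2\mathbf 1\{|u|\ge\rho_0\},\end{aligned}\tag{6}$$

where $\rho_0=2\operatorname{diam}\Omega$.

*The weighted part.* It remains to bound $\sum_i(w_i-1)p_i(e_i,u_i)$, where $e_i=f(X_i)-a_i$, $u_i=h(X_i)$ and

$$p_i(e,u)=\big[\ell'(\Pi(a_i+e+u))-\ell'(\Pi(a_i+e))\big]\bar u.$$

Take $\theta\le\delta/2$. The constants below do not depend on $\theta$ or $\kappa$.

If $i$ is not good, then $|p_i|\le C|u|\le\theta|u|^2+C/\theta$.

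If $i$ is good, then $|p_i(e,u)-p_i(0,u)|\le C\theta|u|^2$. This follows from the bound on $\ell'''$ when $|u|\le\delta$, and from the Lipschitz property of $\ell'\circ\Pi$ otherwise. The function $r_i(u)=p_i(0,u)-\ell''(a_i)|u|^2$ is $O(|u|^3)$ for $|u|\le\delta$, and is bounded by $C_2|u|^2$ everywhere.

Multiply $r_i$ by the piecewise linear radial cutoff that equals $1$ on $[2\theta,\rho_0]$ and vanishes outside $[\theta,2\rho_0]$. The product $\chi_i$ is $C$-Lipschitz and vanishes on $|u|\le\theta$. It satisfies

$$|r_i(u)-\chi_i(u)|\le C\theta|u|^2+C_2|u|^2\mathbf 1\{|u|\ge\rho_0\}.$$

Since $|w_i-1|\le3$, the choice $\kappa=\max(1,48C_2)$ lets (6) absorb the last term.

Two sums remain. The vectors $\hat A^{-1/2}\Phi(X_i)$ have norm at most $\Lambda^{-1/2}$, and their outer products sum to at most $I$. Apply matrix Bernstein on their span. With probability at least $1-2ne^{-c\theta^2\Lambda}$,

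$$\Big|\sum_{i\text{ good}}(w_i-1)\ell''(a_i)|u_i|^2\Big|\le\theta\|h\|_{\hat A}^2\quad\text{for all }h.$$

Finally, let $\Xi(h)=\sum_{i\text{ good}}(w_i-1)\chi_i(u_i)$. It vanishes when $\|h\|_{\hat A}\le\theta\sqrt\Lambda$. For $\rho=2^l\theta\sqrt\Lambda$ with $l\ge1$, cover the ball $\|h\|_{\hat A}\le\rho$ by a $\theta^3$-net in the seminorm $\max_i|h(X_i)|$. By dual Sudakov, the net can be chosen with log-cardinality at most

$$C\rho^2\log n/(\Lambda\theta^6).$$

At a net point, $\sum_i|\chi_i(u_i)|^2\le C\rho^2$. Hoeffding's inequality gives $\Pr(|\Xi|>\theta\rho^2)\le4e^{-c\theta^2\rho^2}$. If $\Lambda\ge C\theta^{-8}\log n$, the union bound over all net points and all $l$ is at most $n^{-5}$.

Passing from $h$ to a nearest net point changes at most $2\rho^2/\theta^2$ summands, each by at most $C\theta^3$. Thus $|\Xi(h)|\le C\theta\|h\|_{\hat A}^2$ for all $h$.

Altogether, the left side of the claimed inequality is at least

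$$(c_0/8-C\theta)\|h\|_{\hat A}^2-Cn_b/\theta.$$

Choose $\theta$ small. ∎

We now prove both parts of the theorem. Until the last two steps, only (A2) is used.

**Step 1: A population target.** Let $\tilde\ell$ be the real function that equals $\ell$ on $\Omega\cap\mathbb R$ and has derivative $\psi$. It is strongly convex with Lipschitz derivative. Let $f^*$ maximize (1) with $\tilde\ell$ in place of $\ell$. Then

$$\lambda f^*+\int\psi(f^*)\Phi\,dQ-\int\Phi\,dP=0.\tag{7}$$

Comparing the objective at $f^*$ and at $0$, and using (A2), gives

$$\int f^{*2}d(P+Q)+\lambda\|f^*\|^2\le C.$$

Define

$$B=\{x:\operatorname{dist}(f^*(x),J)>\delta\},\qquad b=\int_B(1+f^{*2})\,dQ.$$

**Step 2: Reduction to finite lists.** Write $Z_1,\dots,Z_{2n}$ for $X_1,\dots,X_n,Y_1,\dots,Y_n$. Generate each $Z_j$ by drawing a list of $n^{10}$ independent copies and selecting one uniformly. This leaves the law of the data unchanged. Let $\mathbb E'$ denote expectation given the lists, and put $A=\mathbb E'\hat A$.

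Call the lists *regular* if every $\mathbb E'\Phi(Z_j)\otimes\Phi(Z_j)$ is within $\lambda/2$ of its mean in Hilbert–Schmidt norm. By Chebyshev's inequality, regularity fails with probability at most $8n^{-7}$. For regular lists, (A2) gives

$$\mathbb E'\Phi(Z_j)\otimes\Phi(Z_j)\preceq(2\eta+1)A/n.$$

Conditionally on regular lists, apply Lemma 4 with

$$\varphi_j=A^{-1/2}\Phi(Z_j),\qquad S=\Lambda A^{-1},\qquad\sigma=\Lambda^{-1/2},$$

and

$$m_j(u)=\begin{cases}\ell(f^*(Z_j)+u)-\ell(f^*(Z_j)),&j\le n,\ Z_j\notin B,\\ u^2/2,&j\le n,\ Z_j\in B,\\ -u,&j>n.\end{cases}$$

The further vector is $A^{-1/2}\Phi(x)$, and $\mathcal V$ is the span of all these vectors. The condition $H\succeq c_0I$ holds because $m_j''(0)\ge c_0$ for $j\le n$ and $S+\sum_{j\le n}\mathbb E'\varphi_j\otimes\varphi_j=I$. For irregular lists, set $V^\circ=0$.

Let $\mathcal G$ be the event that the lists are regular and the conclusions of Lemmas 4 and 5 hold, with $a_i=f^*(X_i)$. Then $\Pr(\mathcal G^c)\le Cn^{-4}$.

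On $\mathcal G$, put $h^\circ=A^{-1/2}v^\circ$ and $f^\circ=f^*+h^\circ$. We have $\hat A\succeq A/2$ and $\|h^\circ\|\le Cn$. For large $C_0$, also $|h^\circ|\le\theta$ at every listed point.

**Step 3: Comparison at $f^\circ$.** Define

$$\zeta=\sum_{j\le2n}\mathbb E'm_j'(0)\Phi(Z_j),\qquad\beta=\sum_{i\le n}\mathbb E'\big[\mathbf 1_B\,\psi(f^*)\Phi\big](X_i),\qquad\xi=\Lambda f^*+\zeta+\beta.$$

By (7), $\xi$ is a centered sum over the lists, and $\mathbb E\|\xi\|^2\le Cn^{-9}$. Put

$$N=\sum_{i:X_i\in B}(1+a_i^2),\qquad U=1+N+\mathbb E'N+n^2\|\xi\|^2.$$

Then $\mathbb EU\le C(1+nb)$.

The equation $\nabla F(v^\circ)=0$ gives

$$\Psi(f^\circ)=\xi-\beta+\sum_{i:X_i\in B}\big[\psi_i(f^\circ(X_i))-w_ih^\circ(X_i)\big]\Phi(X_i).$$

Let $\|g\|_*=\|\hat A^{-1/2}g\|$. For any coefficients $t_i$, Cauchy–Schwarz gives

$$\Big\|\sum_it_i\Phi(X_i)\Big\|_*^2\le\sum_i|t_i|^2.$$

The same argument gives $\|A^{-1/2}\beta\|^2\le C\mathbb E'N$. Hence

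$$\|\Psi(f^\circ)\|_*^2\le CU.\tag{8}$$

Comparing the definitions of $\Gamma$ and $F$ gives

$$\Gamma(f^\circ)=\Gamma(f^*)-V^\circ-\langle\xi-\beta,h^\circ\rangle+O(N).$$

Here $|\langle\xi,h^\circ\rangle|\le Cn\|\xi\|$. Also $|\langle\beta,h^\circ\rangle|\le C\mathbb E'N$, because $h^\circ$ is bounded on the lists. Therefore

$$\Gamma(f^\circ)=\Gamma(f^*)-V^\circ+O(U).\tag{9}$$

**Step 4: The iteration.** The map $\Psi$ is Lipschitz from $\|\cdot\|_{\hat A}$ to $\|\cdot\|_*$, with a constant depending only on $(\ell,J)$. Put $h_t=f^{(t)}-f^\circ$. For small $\gamma$, Lemma 5 and (8) give

$$\begin{aligned}\|h_{t+1}\|_{\hat A}^2&=\|h_t\|_{\hat A}^2-2\gamma\operatorname{Re}\langle\Psi(f^{(t)}),\bar h_t\rangle+\gamma^2\|\Psi(f^{(t)})\|_*^2\\&\le(1-\gamma c_1)\|h_t\|_{\hat A}^2+CU.\end{aligned}$$

Since $\|h_0\|_{\hat A}^2\le Cn^3$, the choice $C_T=3/(\gamma c_1)$ yields

$$\|\hat f-f^\circ\|_{\hat A}^2\le CU.\tag{10}$$

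For any $u_0$ within $2\delta$ of $J$ and any $u\in\mathbb C$,

$$|\ell(\Pi(u_0+u))-\ell(u_0)-\ell'(u_0)u|\le C|u|^2.\tag{11}$$

Use (11) at the points $X_i\notin B$. At the other points, use the boundedness of $\ell\circ\Pi$ and $|\psi_i(f^\circ(X_i))|\le C(1+|a_i|)$. This gives

$$\Gamma(f^\circ+h)-\Gamma(f^\circ)=-\langle\Psi(f^\circ),h\rangle+O(\|h\|_{\hat A}^2+N).$$

Together with (8)–(10), it follows that on $\mathcal G$,

$$\Gamma(\hat f)=\Gamma(f^*)-V^\circ+O(U).$$

**Step 5: Expectations.** Let $W=\operatorname{Re}(\Gamma(f^*)-V^\circ)/n$, so that $\mathbb EW^2\le C$. Truncation to $[-n,n]$ is $1$-Lipschitz and changes $W$ by at most $W^2/n$. Hence

$$\mathbb E|\hat D_w-W|\le C\,\mathbb EU/n+2n\Pr(\mathcal G^c)+C/n\le C(b+1/n).$$

Given the data, the mean of $\operatorname{Re}\Gamma(f^*)/n$ is

$$W_0=\frac1n\sum_i\big[f^*(Y_i)-\ell(\Pi f^*(X_i))\big]-\frac\lambda2\|f^*\|^2.$$

Its average over $M$ draws differs from $W_0$ by a centered variable of variance $O(1/(nM))$. The bounds on $V^\circ$ now give

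$$|\mathbb E(\hat D-W_0)|\le C\Big(b+\frac1n\Big),\qquad\mathbb E|\hat D-W_0|\le C\Big(b+\frac1{n\sqrt\lambda}+\frac1{\sqrt{nM}}\Big).\tag{12}$$

**Step 6: Part (a).** Under (A1), the objectives built from $\ell$ and $\tilde\ell$ agree on an $\mathcal H$-ball about $f_\lambda$. By concavity, $f^*=f_\lambda$. So $b=0$, and (12) is the stated expansion.

Moreover, $U\le2$ with probability at least $1-Cn^{-7}$. On $\mathcal G\cap\{U\le2\}$, (10) gives $|\hat f(x)-f^\circ(x)|\le C\Lambda^{-1/2}$. Lemma 4 gives $|h^\circ(x)|\le C\sqrt{\log n/\Lambda}$. This proves the pointwise bound.

**Step 7: Part (b).** Under (A3), the quantity $D-\int f\,dP+\int\tilde\ell(f)\,dQ$ is the integrated Bregman divergence of $\tilde\ell$ between $f$ and $f_0$. It is therefore comparable to $\|f-f_0\|_{L_2(Q)}^2$. Optimality of $f^*$ gives

$$\|f^*-f_0\|_{L_2(Q)}^2+\lambda\|f^*\|^2\le C\mathcal E(\lambda).$$

On $B$ we have $1+f^{*2}\le C(f^*-f_0)^2$, so $b\le C\mathcal E(\lambda)$.

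The difference between $W_0$ and $n^{-1}\sum_i[f_0(Y_i)-\ell(f_0(X_i))]$ has mean $O(\mathcal E(\lambda))$, by (11). Its variance is $O(\mathcal E(\lambda)/n)$. Since $\sqrt{\mathcal E(\lambda)/n}\le\mathcal E(\lambda)+1/n$, part (b) follows from (12). ∎

## 6 Proof of Theorem 3

Define

$$G(t)=\max_{u\in\mathbb R}\{tu-e^u+1-u^2/2\}.$$

The maximizer solves $t=u+e^u$. It lies in $[0,1]$ when $t\in[1,2]$.

**Lemma 6.** *There is a constant $C_3$ such that, for every integer $L\ge1$, there are probability measures $\nu_0,\nu_1$ on $[1,2]$ with the same first $L$ moments and*

$$\int G\,d(\nu_1-\nu_0)\ge e^{-C_3L}.$$

*Proof.* By duality [15, 16], the largest such difference is twice the error of best uniform approximation of $G$ by polynomials of degree $L$. Suppose that a polynomial $p$ of degree at most $L$ has error $\epsilon\le1$. Then $p$ is bounded on $[1,2]$. By Bernstein's growth inequality, $|p|\le C^L$ on any fixed compact subset of $\mathbb C$.

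Put $t(u)=u+e^u$ and

$$g(u)=t(u)(u-1)+u+1-u^2/2.$$

For real $u$ we have $g(u)=G(t(u))$. The entire function $g-p\circ t$ is thus at most $\epsilon$ in modulus on a fixed real segment, and at most $C^L$ on $|u|\le10$.

The two-constants theorem [20] bounds the logarithm of its modulus at an interior point by the average of these two logarithmic bounds with respect to harmonic measure. So, for a fixed $\alpha>0$, its modulus is at most $\epsilon^\alpha C^L$ at both points

$$u_\pm=\log(3\pi/2)\pm3\pi i/2.$$

But $t(u_+)=t(u_-)=\log(3\pi/2)$, while $g(u_+)-g(u_-)=3\pi i$. Hence $3\pi\le2\epsilon^\alpha C^L$. ∎

**The construction.** Take points $o$ and $x_j^+,x_j^-,o_j$ for $j\ge1$. Give them features in $\ell_2$ by

$$\Phi(x_j^\pm)=\pm e_j,\qquad\Phi(o)=\Phi(o_j)=0.$$

For $s\ge0$ and $t_1,\dots,t_k\in[1,2]$, set

$$P(x_j^+)=s+\lambda t_j,\quad P(x_j^-)=s,\quad P(o_j)=s+\lambda(3-t_j),\quad Q(x_j^+)=Q(o_j)=\lambda$$

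for $j\le k$. Put all remaining mass of each distribution at $o$. This requires $3k(s+\lambda)\le1$. The program (1) separates over $j$, so (A1) holds and

$$D_\lambda=\lambda\sum_{j\le k}G(t_j).$$

Draw the $t_j$ independently from $\nu_0$, or independently from $\nu_1$, with $L=\lfloor\varepsilon\log n/(2C_3)\rfloor$. The two prior means of $D_\lambda$ differ by at least $k\lambda n^{-\varepsilon/2}$. Its prior standard deviations are $O(\lambda\sqrt k)$.

The $Q$-sample carries no information. Replace the $P$-sample by one of Poisson$(2n)$ size, which has at least $n$ points with probability tending to one. The counts are then independent, and only those at $x_j^+$ and $o_j$ depend on $t_j$.

Let $\mathsf L_t$ be the likelihood ratio of this pair of counts relative to $t=3/2$. Under the reference law,

$$\mathbb E\,\mathsf L_t\mathsf L_{t'}=\exp\big(4\omega(t-\tfrac32)(t'-\tfrac32)\big),\qquad\omega=\frac{n\lambda^2}{s+3\lambda/2}.$$

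Expanding the exponential and using the matched moments gives

$$\mathbb E\Big(\int\mathsf L_t\,d(\nu_1-\nu_0)\Big)^2\le4\sum_{l>L}\frac{\omega^l}{l!}.$$

The total variation distance between the two mixtures of all the counts is therefore at most

$$k\Big(\sum_{l>L}\omega^l/l!\Big)^{1/2}.\tag{13}$$

Suppose that (13) tends to zero and $kn^{-\varepsilon}\to\infty$. Chebyshev's inequality and the two-point testing bound then show that every estimator has worst-case expected error at least $c'k\lambda n^{-\varepsilon/2}$, for an absolute constant $c'>0$.

**Part (a).** Take $s=0$ and $k=\lfloor1/(6\lambda)\rfloor$. Then $1/2\le dP/dQ\le2$, $k\le n/\Lambda$ and $\omega\le\Lambda\le c\log n$. The square of (13) is at most

$$n^2\sum_{l>L}\frac{(c\log n)^{l-2}}{l!}.$$

Since $l!\ge(l/e)^l$, this tends to zero when $c$ is small enough in terms of $\varepsilon$. Also $kn^{-\varepsilon}\to\infty$ and $k\lambda\ge1/12$. The claim follows.

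**Part (b).** Take $k=\lfloor1/(6n\lambda^2)\rfloor$ and $s=1/(6k)$. Then $3k(s+\lambda)\le1$, $\omega\le1$ and $n^{2\varepsilon}/12\le k\le n$. The quantity (13) tends to zero because $(L+1)!$ exceeds every power of $n$ eventually. Since $k\lambda\ge1/(12n\lambda)$, the claim follows.

**Part (c).** Let $P=Q$ be uniform on $x_1^+,\dots,x_k^+$, where $k=\lfloor1/\lambda\rfloor$. Let $\hat p_j$ and $\hat q_j$ be the empirical masses.

The variable $n(\hat p_j-\hat q_j)$ has variance $v\ge n/k\ge1$ and fourth moment at most $3v^2+v$. By Hölder's inequality,

$$\mathbb E|\hat p_j-\hat q_j|\ge\frac1{2\sqrt{nk}}.$$

Evaluate the empirical objective at $f(x_j^+)=a\operatorname{sign}(\hat p_j-\hat q_j)$, where $0<a\le1$. Using $e^u-1\le u+u^2$ for $|u|\le1$, we obtain

$$\mathbb E\hat D_{\rm emp}\ge\frac a2\sqrt{k/n}-\frac32a^2.$$

The choice $a=\frac16\sqrt{k/n}$ gives $k/(24n)\ge1/(48n\lambda)$. ∎
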